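# EXPONENTIAL GAPS BETWEEN INTERIOR-POINT PATHS FOR FRACTIONAL AND LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the interior-point method of Freund and Jarre for minimizing a ratio can be accelerated by longer steps, higher-order predictors, or other barrier functions. For any prescribed width of a neighborhood of the path of centers, we construct a ratio and a polytope with $4n+1$ inequalities, in two variables each, such that every polygon in the neighborhood needs at least $2^n-2$ segments to halve the initial optimality gap. If the width exceeds a fixed polynomial in $n$, then $O(n^2)$ segments suffice for every linear objective on the same polytope, and also for the Charnes–Cooper reformulation. A dual example, solved to high accuracy, reverses the roles of the two formulations, and a third example is hard for both. The coefficients have exponentially many digits. We also determine, up to the constant in the exponent, the best possible worst-case reduction per step of the area by which Freund and Jarre measure convergence.

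## 1. Introduction

Since the 1960s, fractional programs have usually been solved by reducing them to linear or convex programs. Charnes and Cooper [5] do this with one projective transformation, and Dinkelbach [9] with a sequence of parametric problems. In 1993, Freund and Jarre [10] showed that one can instead follow the analytic centers of the level sets of the ratio itself. Each step of their method multiplies the area of a certain planar set by at most $1-1/(80m)$, where $m$ is the self-concordance parameter. Nemirovski [15] developed a long-step method for more general fractional problems. Freund, Jarre, and Schaible [11] showed that the direct approach and the convex reformulation have rates of convergence of the same order. These results suggest that the choice between the two approaches matters little, and that a ratio is about as easy as a linear function.

### 1.1. The problem

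In this paper, we show that both impressions fail by an exponential factor once long steps are allowed. We consider

$$\text{minimize}\quad f(x):=\frac{x_2}{x_1}\qquad\text{subject to}\quad x\in\mathcal S, \tag{1.1}$$

where $\mathcal S$ is compact and convex with nonempty interior, and $x_1>0$, $x_2\ge0$ on $\mathcal S$. We call (1.1) the *direct formulation*. The *Charnes–Cooper formulation* minimizes the linear function $\tilde x_2$ over the convex set

$$\tilde{\mathcal S}:=\{\,(\tilde x_0,\tilde x)=(1/x_1,\;x/x_1)\mid x\in\mathcal S\,\}. \tag{1.2}$$

Each formulation has its own path of centers. We ask how many line segments are needed to follow these paths within a factor $1/\theta$ in every slack.

### 1.2. Results and related work

For $n\ge2$ and $0<\theta\le(8n+10)^{-3}$, we construct three problems over polytopes. Table 1 lists their numbers of segments; the precise statement is Theorem 5.3.

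| Problem | Inequalities | Direct | Charnes–Cooper | Any linear objective on $\mathcal S$ |
|---|---|---|---|---|
| I | $4n+1$ | $\ge 2^n-2$ | $\le 8(n+1)^2$ | $\le 8(n+1)^2$ |
| II | $4n+5$ | $O(n^3\log n)$ | $\ge 2^n-2$ | $O(n^3\log n)$ |
| III | $8n+10$ | $\ge 2^n-2$ | $\ge 2^n-2$ | $O(n^3\log n)$ |

Table 1: Segments needed to follow the path to an optimal solution

The lower bounds cover the centers of all barrier functions with parameter at most $1/(8\theta)$. They also hold for the total degree of a piecewise polynomial curve. For the direct formulation, they already apply to reaching the accuracy $1/2$. The coefficients depend on $\theta$ and have exponentially many digits, so there is no conflict with the polynomial bounds in [10, 11].

The closest earlier results are the exponential lower bounds for linear programming. They were proved by Allamigeon, Benchimol, Gaubert, and Joswig [1] for the logarithmic barrier, by Allamigeon, Gaubert, and Vandame [3] for all self-concordant barriers, and recently in [16] for Markov decision processes. A linear function is a special ratio, so these bounds apply to (1.1). However, they do not show that the denominator costs anything. They also cannot distinguish the two formulations, which coincide for a constant denominator.

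Problems I and II lie in the two classes for which Dadush, Koh, Natura, Olver, and Végh [7] proved that all linear objectives have short central paths. We are not aware of a published separation of the kind shown in Table 1.

We borrow the idea of forcing a path to zigzag on a logarithmic scale from [1], and the description of a path by maximal slacks from [2, 3]. Our construction uses repeated reflections, as in Ben-Tal and Nemirovski [4] and Kaibel and Pashkovich [12]. Its graph resembles the network of Zadeh [14].

### 1.3. Outline

Section 2 defines the neighborhoods and provides two tools for counting segments. The three problems are constructed in Section 3. We prove the upper bounds of Table 1 in Section 4, and the lower bounds in Section 5. In Section 6, we return to the area estimate of [10]. Section 7 contains concluding remarks.

### 1.4. Notations

For an objective $f$, linear or fractional, with optimal value $\lambda_{\rm opt}$, we set

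$$\mathcal S(\lambda):=\{x\in\mathcal S\mid f(x)\le\lambda\},\qquad \lambda\ge\lambda_{\rm opt}.$$

Our $\lambda$ corresponds to $\tan t$ in [10]. Let $\mathcal L$ be the set of affine functions that are nonnegative on $\mathcal S$, and let

$$\bar\ell(\lambda):=\max\{\ell(x)\mid x\in\mathcal S(\lambda)\},\qquad \ell\in\mathcal L.$$

All notions below are affinely invariant. We may therefore work in the affine hull of $\mathcal S$, and specify $x_1$ and $x_2$ as linear functions of other variables. We write $a\wedge b:=\min\{a,b\}$ and $a\vee b:=\max\{a,b\}$, and $\mathbf 1$ is the vector of ones.

## 2. Central points and basic assumptions

### 2.1. Neighborhoods

A point $x$ is *$\theta$-central for $\mathcal S(\lambda)$* if $x\in\mathcal S(\lambda)$ and $\ell(x)\ge\theta\bar\ell(\lambda)$ for all $\ell\in\mathcal L$. Let $\mathcal N_\theta$ be the set of points that are $\theta$-central for some $\mathcal S(\lambda)$. Let $\mathcal W_\theta\supseteq\mathcal N_\theta$ be the set of $x\in\mathcal S$ such that, for some $\lambda$,

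$$\theta\,\bar\ell(\lambda)\le\ell(x)\le\bar\ell(\lambda)/\theta\quad\text{for all}\quad\ell\in\mathcal L. \tag{2.1}$$

We prove upper bounds in the smaller set and lower bounds in the larger one.

- A *$\theta$-polygon* is a polygonal curve in $\mathcal N_\theta$ that leads from a $\theta$-central point for $\mathcal S$ to an optimal solution.
- A *$\theta$-trajectory* is any continuous curve in $\mathcal W_\theta$ consisting of finitely many polynomial arcs. Its *degree* is the sum of the degrees of these arcs. The objective need not decrease along it.

These definitions do not refer to a barrier function. The next lemma relates them to the usual neighborhoods.

**Lemma 2.1.** *Let $x_\star$ minimize a strongly $m$-self-concordant barrier function for $\mathcal S(\lambda)$, where $m\ge1$, and let $H$ be its Hessian at $x_\star$. Then every $x$ with $\|x-x_\star\|_H\le1/2$ is $1/(8m)$-central for $\mathcal S(\lambda)$.*

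**Proof.** The set $\mathcal S(\lambda)$ contains the $H$-ball of radius $1$ about $x_\star$, and it lies in the ball of radius $m+2\sqrt m\le3m$; see [10, (2.3) and (2.13)]. Hence $x+(x-z)/(6m+1)\in\mathcal S(\lambda)$ for all $z\in\mathcal S(\lambda)$. Evaluating $\ell\in\mathcal L$ at this point gives $(6m+2)\ell(x)\ge\ell(z)$. □

For example, the barrier function of Algorithm 3.1 in [10] has parameter $2m$. The estimates (2.8), (3.36), and (3.63) there, with the change of norm used to prove (3.63), place both ends of each step within distance $1/2$ of the new center. That algorithm therefore moves in $\mathcal N_{1/(16m)}$. Lemma 2.1 applies equally to other weights, to redundant artificial constraints, and to barrier functions that change with $\lambda$.

### 2.2. Short polygons

Let $\mathcal S$ be a polytope given by $\ell_e\ge0$, $e=1,\dots,s$. We always normalize a linear objective so that its optimal value is $0$.

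**Lemma 2.2.** *For a linear objective, assume that $\sigma_e\le\bar\ell_e\le C\sigma_e$ for all $e$. Here, the $\sigma_e$ are continuous functions that are affine on each interval of a common partition of $[0,\infty)$ into $L$ intervals. Then there is a $1/(Cs)$-polygon with at most $L$ segments.*

**Proof.** Truncate the partition at the largest objective value. For each endpoint $\lambda_k$, let $x^{(k)}$ be the average of $s$ points of $\mathcal S(\lambda_k)$ that maximize $\ell_1,\dots,\ell_s$, respectively. Then $\ell_e(x^{(k)})\ge\sigma_e(\lambda_k)/s$.

Let $(x,\lambda)$ be a convex combination of two consecutive pairs $(x^{(k)},\lambda_k)$. Then $x\in\mathcal S(\lambda)$, and

$$\ell_e(x)\ge\sigma_e(\lambda)/s\ge\bar\ell_e(\lambda)/(Cs).$$

By Farkas' lemma, each $\ell\in\mathcal L$ is a nonnegative combination of $1,\ell_1,\dots,\ell_s$. The claim follows. □

The following known result is needed only for the upper bounds for Problems II and III. We use it in the form given in [6, Section 1.1].

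**Theorem 2.3** (Dadush, Koh, Natura, Olver, and Végh [7]). *Consider a linear objective on a polytope $\{z\in\mathbb R^s\mid Mz=b,\ z\ge0\}$, where each column of $M$ has at most two nonzero entries. Then, for each $\ell_e(z)=z_e$, there is a continuous piecewise linear function $\sigma_e$ with $O(s^2\log s)$ pieces such that $\sigma_e\le\bar\ell_e\le2\sigma_e$.*

### 2.3. Basic assumptions and a crossing lemma

From now on, we fix

$$n\ge2,\qquad N:=2^n,\qquad 0<\theta\le(8n+10)^{-3},\qquad T:=\lceil(3/\theta)^8\rceil. \tag{2.2}$$

Our lower bounds on the degree come from counting intersections with a parabola.

**Lemma 2.4.** *Let $\xi,\eta\in\mathcal L$, and let $j_0\le j_1$ be integers. Assume that*

$$\tfrac18\left(T^j\wedge T^{-j}\bar\xi(\lambda)\right)\le\bar\eta(\lambda)\le8\left(T^j\vee T^{-j-1}\bar\xi(\lambda)\right) \tag{2.3}$$

*for all integers $j\in[j_0,j_1]$ and all $\lambda$ with $T^{2j-1}<\bar\xi(\lambda)<T^{2j+2}$. Then any $\theta$-trajectory on which $\xi$ takes both values $T^{2j_0}$ and $T^{2j_1+1}$ has degree at least $j_1-j_0+1$.*

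**Proof.** Let $x\in\mathcal W_\theta$, and choose $\lambda$ as in (2.1). Then $\theta\xi(x)\le\bar\xi(\lambda)\le\xi(x)/\theta$. With (2.1) and (2.3), we obtain

$$\xi(x)=T^{2j}\ \Longrightarrow\ \eta(x)\ge\frac{\theta^2T^j}{8},\qquad\quad \xi(x)=T^{2j+1}\ \Longrightarrow\ \eta(x)\le\frac{8T^j}{\theta^2}.$$

Thus $\eta^2/\xi\ge\theta^4/64$ in the first case, and $\eta^2/\xi\le64/(\theta^4T)$ in the second. By (2.2), the second bound is smaller than the first.

Restrict the trajectory to a part on which $\xi$ passes between $T^{2j_1+1}$ and $T^{2j_0}$ and stays positive. Choose $c$ strictly between the two bounds, such that $\eta^2-c\xi$ does not vanish identically on any arc. Each arc excludes at most one value of $c$.

The function $\xi$ takes the $2(j_1-j_0+1)$ powers of $T$ in this range in succession. At these points, the sign of $\eta^2-c\xi$ alternates, so this function has at least $2(j_1-j_0)+1$ zeros. An arc of degree $d$ contributes at most $2d$ of them. □

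## 3. Three fractional programs

### 3.1. A cone with two variables per inequality

We use the variables $p_k,q_k$, $k=0,\dots,n$. For $k\ge1$, we abbreviate

$$a_k:=T^{2^{k-1}}p_k,\qquad b_k:=T^{-2^{k-1}}q_k,\qquad \alpha_k:=\sum_{i=0}^{2^{k-1}-1}T^{-i}\in[1,2].$$

Let $\mathcal K_n\subset\mathbb R^{2n+2}$ be the cone defined by the $4n+1$ inequalities

$$q_0\le T^2p_0,\qquad p_{k-1}\le a_k\le q_{k-1},\quad p_{k-1}\le b_k\le q_{k-1},\quad k=1,\dots,n. \tag{3.1}$$

These can be satisfied strictly: take $p_0=1$, $q_0=T$, and $a_k=b_k=(p_{k-1}+q_{k-1})/2$.

From $p_0\le q_0\le T^2p_0$, we get $p_0\ge0$. If $p_0=0$, then all variables vanish. Otherwise they are all positive, and their ratios are bounded. Since $q_k/p_k=T^{2^k}b_k/a_k$, induction gives

$$1\le q_k/p_k\le T^{2^{k+1}}. \tag{3.2}$$

We define a polytope and two linear forms by

$$\mathcal P_n:=\mathcal K_n\cap\{p_n=1\},\qquad y:=\sum_{k=1}^n\alpha_k(a_k+b_k-q_{k-1}),\qquad w:=\sum_{k=1}^n\alpha_kp_{k-1}.$$

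For $t\in[1,T^{2N}]$, the *folded point* at $t$ is given by

$$p_n=1,\quad q_n=t,\qquad p_{k-1}=a_k\wedge b_k,\quad q_{k-1}=a_k\vee b_k,\quad k=n,\dots,1.$$

This recursion carries (3.2) from $k$ to $k-1$, so the folded point lies in $\mathcal P_n$. In particular, the range of $q_n$ on $\mathcal P_n$ is $[1,T^{2N}]$.

### 3.2. Properties

Let

$$Y_k(p,q):=\sum_{j=1}^{2^k-1}\left(T^jp\wedge T^{-j}q\right),\qquad Y(t):=Y_n(1,t),\qquad\mu:=Y(1).$$

The function $Y$ is nondecreasing, and $Y(t)/t$ is nonincreasing. By summing geometric series, we find that

$$1/T\le\mu\le2/T,\qquad Y(t)\le\mu t,\qquad Y(t)\le2T^{N-1}, \tag{3.3}$$

$$T^j\wedge T^{-j}t\ \le\ Y(t)\ \le\ 3\left(T^j\vee T^{-j-1}t\right),\qquad j=1,\dots,N-1. \tag{3.4}$$

On a logarithmic scale, $Y$ is therefore close to a staircase with $N-1$ steps. The next lemma shows that it is the value function of $y$.

**Lemma 3.1.** *On $\mathcal P_n$, we have*

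$$y\le Y(q_n)\quad\text{and}\quad 0\le w\le2Y(q_n)-y. \tag{3.5}$$

*At the folded point at $t$, we have $y=w=Y(t)$.*

**Proof.** Shifting the index of summation by $2^{k-1}$ gives

$$Y_k(p_k,q_k)=\sum_{|i|<2^{k-1}}\left(T^ia_k\wedge T^{-i}b_k\right).$$

This is symmetric in $a_k$ and $b_k$. If $a_k\le b_k$, then the terms with $i\le0$ add up to $\alpha_ka_k$, and the others to $Y_{k-1}(a_k,b_k)$. Hence

$$Y_k(p_k,q_k)=\alpha_k(a_k\wedge b_k)+Y_{k-1}(a_k\wedge b_k,\;a_k\vee b_k). \tag{3.6}$$

Set $\delta_k:=q_{k-1}-(a_k\vee b_k)\ge0$, so that $y=\sum_k\alpha_k\big((a_k\wedge b_k)-\delta_k\big)$. The function $Y_{k-1}$ is nondecreasing in its first argument, and it has Lipschitz constant $\alpha_k-1$ in its second. Thus (3.6) implies

$$Y_{k-1}(p_{k-1},q_{k-1})\le Y_k(p_k,q_k)-\alpha_k(a_k\wedge b_k)+(\alpha_k-1)\delta_k.$$

Summing over $k$ and using $Y_0=0$, we obtain $y+\sum_k\delta_k\le Y(q_n)$. This proves the first claim in (3.5). The second follows from

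$$w\le\sum_k\alpha_k(a_k\wedge b_k)\le y+2\sum_k\delta_k\le2Y(q_n)-y.$$

At a folded point, all $\delta_k$ vanish, and (3.6) telescopes to $y=w=Y(t)$. □

### 3.3. The dual polytope

Write (3.1) as $\ell_e\ge0$, $e=1,\dots,4n+1$. Let $\mathcal F_n$ be the set of all $(z,A,B)$ such that

$$z\ge0,\qquad1\le A\le T^N,\qquad0\le B\le1,\qquad y+\sum_ez_e\ell_e=Ap_n+Bq_n, \tag{3.7}$$

where the last condition is an identity of linear forms on $\mathbb R^{2n+2}$. In standard form, (3.7) has $4n+5$ nonnegative variables, and each occurs in at most two equations. Thus $\mathcal F_n$ is a set of generalized flows. Evaluating the identity at an interior point of $\mathcal K_n$ shows that it is bounded.

By Farkas' lemma and Lemma 3.1, a pair $(A,B)$ within the bounds in (3.7) belongs to a point of $\mathcal F_n$ if, and only if,

$$A+Bt\ge Y(t)\quad\text{for all}\quad t\in[1,T^{2N}]. \tag{3.8}$$

By (3.3), the pairs $(1,1)$ and $(T^N,0)$ qualify. The pair $(2,1/2)$ satisfies (3.8) strictly, so its form $Ap_n+Bq_n-y$ stays nonnegative on $\mathcal K_n$ after we subtract a small multiple of $\sum_e\ell_e$. Hence all inequalities in (3.7) can be satisfied strictly.

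### 3.4. The problems

We define three instances of (1.1).

- **Problem I:** $\mathcal S=\mathcal P_n$, with $x_1=q_n$ and $x_2=q_n-y/\mu$.
- **Problem II:** $\mathcal S=\mathcal F_n$, with $x_1=A$ and $x_2=B$.
- **Problem III:** $\mathcal S=\mathcal P_{n+1}\times\mathcal F_n$, with $x_1=q_{n+1}+A$ and $x_2=q_{n+1}-y'/\mu'+B$.

Primes mark the quantities $y$, $w$, $Y$, and $\mu$ for $\mathcal P_{n+1}$, which is built with the same $T$. By (3.3) and (3.5), we have $x_1\ge1$ and $x_2\ge0$ in all three cases. The optimal value is always $0$. It is attained by using the folded point at $t=1$ and the pair $(A,B)=(T^N,0)$.

## 4. Short paths

We begin with linear objectives on sections of $\mathcal K_n$. A polynomial bound also follows from [7]. The proof below gives explicit constants and makes our result for Problem I independent of Theorem 2.3.

**Proposition 4.1.** *Let $\mathcal S$ be obtained from $\mathcal K_n$ by fixing any one variable at $1$, and set $s:=4n+1$ and $V:=2n+2$. Then every linear objective satisfies the assumption of Lemma 2.2 with $C=2sV$ and $L\le8(n+1)^2$.*

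**Proof.** Call the variables $v_1,\dots,v_V$, and let $v_o=1$ be the fixed one. Up to a positive factor, each inequality $e=(i,j)$ has the form

$$\ell_e(v)=\gamma_ev_j-v_i\ge0,$$

where $\gamma_e$ is an integer power of $T$.

Choose an optimal vertex. The inequalities that are active there connect all variables, since otherwise a component not containing $o$ could be scaled both up and down. Hence the coordinates of the vertex are integer powers of $T$. After rescaling the variables, we may assume that this vertex is $\mathbf 1$. Then $\gamma_e=1$ for active $e$, and $\gamma_e\ge T$ otherwise. By duality, the objective equals $\sum_ec_e\ell_e$ on $\mathcal S$, where $c_e\ge0$, and $c_e=0$ for inactive $e$.

*Step 1: an auxiliary system.* For $\lambda>0$, consider

$$v\in\mathcal K_n,\qquad v_o\le1,\qquad v_j\le v_i\vee(\lambda/c_e)\quad\text{for all } e=(i,j)\text{ with }c_e>0. \tag{4.1}$$

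The solution set is compact, contains $\mathbf 1$, and is closed under componentwise maxima. Thus it has a greatest element $\hat v(\lambda)\ge\mathbf 1$, which is nondecreasing in $\lambda$. For $\lambda'<\lambda$, the vector $(\lambda'/\lambda)\hat v(\lambda)$ solves the system for $\lambda'$. Hence $\hat v(\lambda)/\lambda$ is nonincreasing, and $\hat v$ is continuous.

It follows that the set of $e$ with $c_e>0$ and $\hat v_i\le\lambda/c_e$ grows with $\lambda$. It is therefore constant on each of at most $s+1$ intervals. On such an interval, replace the maximum in (4.1) by $\lambda/c_e$ if $e$ is in this set, and by $v_i$ otherwise. The system becomes more restrictive, and $\hat v$ is still its greatest solution.

The new system consists of inequalities $v_k\le\gamma v_l$ with $\gamma\ge1$, and of upper bounds $1$ and $\lambda/c_e$. Each coordinate of its greatest solution is the smallest bound obtained along a chain of these inequalities. Hence each $\hat v_k$ is constant or is the minimum of a constant and a multiple of $\lambda$. Since $\hat v_o=1$, the function $\hat v$ has at most $(s+1)V$ linear pieces altogether.

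*Step 2: every $v\in\mathcal S(\lambda)$ satisfies $v\le V\hat v(\lambda)$.* Let $I\ni o$ be a proper subset of the indices such that $v_k\le|I|\hat v_k$ for $k\in I$. Initially, $I=\{o\}$. Let $J$ be the set of indices outside $I$ at which $\hat v$ is smallest.

Multiply the coordinates of $\hat v$ in $J$ by $1+\varepsilon$. Some inequality of (4.1) is then violated for arbitrarily small $\varepsilon>0$. It holds with equality at $\hat v$, and the index $k$ on its left-hand side lies in $J$. The index $l$ on its right-hand side satisfies $\hat v_l\le\hat v_k$, so $l\in I\cup J$. If $l\in J$, the two coordinates stay equal and the inequality is not violated. Thus $l\in I$.

Depending on the type of the inequality, we have

$$v_k\le\gamma_ev_l\le|I|\hat v_k\qquad\text{or}\qquad v_k\le v_l+\lambda/c_e\le(|I|+1)\hat v_k.$$

We can therefore add $k$ to $I$, and the claim follows by induction.

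*Step 3: the slacks.* For each active $e=(i,j)$, draw an arc from $i$ to $j$ of length $1/c_e\in(0,\infty]$, and an arc from $j$ to $i$ of length $0$. Let $D$ be the resulting shortest-path distance. Then $v_k-v_i\le\lambda D(i,k)$ on $\mathcal S(\lambda)$. For $e=(i,j)$, set

$$\tau_e(\lambda):=\begin{cases}\hat v_j(\lambda)\wedge\lambda D(i,j)&\text{if $e$ is active},\\ \gamma_e\hat v_j(\lambda)&\text{otherwise}.\end{cases}$$

By Step 2, we have $\bar\ell_e\le V\tau_e$.

For a lower bound, let $\delta:=\tau_e/2$ if $e$ is active, and $\delta:=0$ otherwise. Define

$$u_k:=\hat v_j-\delta+\big(\delta\wedge\lambda D(i,k)\big),\qquad k=1,\dots,V.$$

All entries of $u$ lie in $[\hat v_j/2,\hat v_j]$, so $u$ satisfies the inactive inequalities. By the triangle inequality, $0\le\ell_{e'}(u)\le\lambda/c_{e'}$ for all active $e'$. The vector $\hat v$ satisfies the same constraints, and so does the componentwise minimum $v':=u\wedge\hat v$. Moreover, $v'_j=\hat v_j$ and $v'_i\le\hat v_j-\delta$. In both cases, this gives $\ell_e(v')\ge\tau_e/2$.

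The point $v'':=v'+(1-v'_o)\mathbf 1$ lies in $\mathcal S$. It has objective value at most $s\lambda$, and $\ell_e(v'')\ge\tau_e/2$. Thus $\mathbf 1+(v''-\mathbf 1)/s\in\mathcal S(\lambda)$, and we conclude that

$$\tau_e/(2s)\le\bar\ell_e\le V\tau_e.$$

These bounds extend to $\lambda=0$ by continuity. Since $\hat v_j(\lambda)/\lambda$ is monotone, each $\tau_e$ adds at most one breakpoint to those of $\hat v$. Hence $L\le(s+1)V+s\le8(n+1)^2$, and we can take $\sigma_e:=\tau_e/(2s)$. □

**Proposition 4.2.** *The direct formulation of Problem II has a $\theta$-polygon with $O(n^3\log n)$ segments.*

**Proof.** Set $\omega:=1/(8n+10)$. By Theorem 2.3 and Lemma 2.2, the linear objective $B$ has an $\omega$-polygon with $O(n^3\log n)$ segments. We show that the same curve works for $f=B/A$.

Let $x$ be $\omega$-central for the level set $\{B\le g\}$, and let $x^*$ be a feasible point with $(A,B)=(T^N,0)$. Then $A(x)\ge\omega T^N$. Hence any feasible $x'$ with $f(x')\le f(x)$ satisfies $B(x')\le g/\omega$, and so $\omega x'+(1-\omega)x^*$ lies in $\{B\le g\}$. It follows that $\ell(x)\ge\omega^2\ell(x')$ for all $\ell\in\mathcal L$. Thus $x$ is $\omega^2$-central for $\mathcal S(f(x))$, and $\omega^2\ge\theta$. □

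## 5. Lower bounds

We now verify the assumption of Lemma 2.4, first for the direct formulation and then for the transformed one.

**Proposition 5.1.** *Consider the direct formulation of Problem I or III. Any $\theta$-trajectory that starts at a $\theta$-central point for $\mathcal S(\lambda_0)$, $\lambda_0\ge1$, and reaches a point with $f\le1/2$ has degree at least $N-2$.*

**Proof.** For Problem I, take $\xi:=q_n$, $\eta:=w$, $j_0:=2$, and $j_1:=N-1$. Among all points with a given value of $q_n$, the folded point minimizes $f$. Hence the folded point at $\bar\xi(\lambda)$ lies in $\mathcal S(\lambda)$, and $\bar\eta(\lambda)\ge Y(\bar\xi(\lambda))$.

The folded point at $T^{2N}$ has $f<1$. Thus $\bar\xi(\lambda)<T^{2N}$ implies $\lambda<1$, and then $y\ge0$ on $\mathcal S(\lambda)$. With (3.5), we get

$$Y(\bar\xi(\lambda))\le\bar\eta(\lambda)\le2Y(\bar\xi(\lambda)).$$

Together with (3.4), this proves (2.3).

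At the start, $\xi\ge\theta T^{2N}>T^{2N-1}$. If $f\le1/2$, then (3.3) and (3.4) with $j=1$ give

$$\xi\le2y/\mu\le2TY(\xi)\le6T^2+6\xi/T.$$

Hence $\xi\le T^4$ at the end, and Lemma 2.4 yields the claim.

For Problem III, take $\xi:=q_{n+1}$, $\eta:=w'$, $j_0:=N$, and $j_1:=2N-1$. As before, $\bar\eta\ge Y'(\bar\xi)$. The folded point at $T^{4N}$, combined with $(A,B)=(1,1)$, has $f<1$. Thus $\bar\xi(\lambda)<T^{4N}$ implies $\lambda<1$, and then $-y'\le\mu'A\le T^N$ on $\mathcal S(\lambda)$. For $N\le j\le2N-1$, it follows that

$$\bar\eta\le2Y'(\bar\xi)+T^N\le7\left(T^j\vee T^{-j-1}\bar\xi\right).$$

So (2.3) holds again. At the start, $\xi>T^{4N-1}$. If $f\le1/2$, then

$$\xi\le2y'/\mu'+2A\le6T^2+6\xi/T+2T^N,$$

and hence $\xi\le T^{2N}$. By Lemma 2.4, the degree is at least $N$. □

**Proposition 5.2.** *Consider the Charnes–Cooper formulation of Problem II or III. Any $\theta$-trajectory that starts at a $\theta$-central point for $\tilde{\mathcal S}$ and reaches a point with $f\le T^{-2N}$ has degree at least $N-1$.*

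**Proof.** The functions $\xi:=Tx_2/x_1$ and $\eta:=1/x_1$ are linear and nonnegative on $\tilde{\mathcal S}$. Take $j_0:=1-N$ and $j_1:=-1$. For $j$ and $\lambda$ as in Lemma 2.4, set $t:=T/\bar\xi(\lambda)$. Then $T<t<T^{2N}$, and the level set in question is $\{f\le1/t\}$.

In both problems, (3.8) gives

$$x_1+t'x_2\ge A+t'B\ge Y(t')\quad\text{for all}\quad t'\in[1,T^{2N}]. \tag{5.1}$$

Thus $x_1\ge Y(t)/2$ on the level set.

Conversely, $Y(t')\le Y(t)(1\vee t'/t)$ for all $t'$. Hence the pair $(A,B)=(Y(t),Y(t)/t)$ satisfies (3.8). By (3.3) and (3.4), it also satisfies the bounds in (3.7). In Problem III, we combine it with the folded point at $1$. In either case, we obtain a point of the level set with $x_1\le Y(t)+1\le2Y(t)$. Therefore,

$$\frac1{2Y(t)}\le\bar\eta(\lambda)\le\frac2{Y(t)}.$$

Inserting (3.4), with $-j$ in place of $j$, we get

$$\tfrac16\left(T^j\wedge T^{-j}\bar\xi\right)\le\bar\eta\le2\left(T^j\vee T^{-j-1}\bar\xi\right).$$

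This proves (2.3).

Both problems have a feasible point with $x_1\le2$. Hence $x_1\le2/\theta\le T/2$ at the start. There, (5.1) with $t'=T^2$ yields $T^2x_2\ge T-x_1\ge x_1$, that is, $\xi\ge T^{-1}$. At the end, $\xi\le T^{2-2N}$. The claim follows from Lemma 2.4. □

Combining the two sections gives our main result.

**Theorem 5.3.** *Let $n$, $\theta$, and $T$ be as in (2.2), and let all trajectories start at a $\theta$-central point for the whole feasible set. Then:*

a) *For Problem I, every $\theta$-trajectory of the direct formulation that reaches $f\le1/2$ has degree at least $2^n-2$. The Charnes–Cooper formulation, and every linear objective on $\mathcal S$, has a $\theta$-polygon with at most $8(n+1)^2$ segments.*

b) *For Problem II, every $\theta$-trajectory of the Charnes–Cooper formulation that reaches $f\le T^{-2N}$ has degree at least $2^n-2$. The direct formulation, and every linear objective on $\mathcal S$, has a $\theta$-polygon with $O(n^3\log n)$ segments.*

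c) *For Problem III, both lower bounds hold. Every linear objective on $\mathcal S$ has a $\theta$-polygon with $O(n^3\log n)$ segments.*

**Proof.** The lower bounds are Propositions 5.1 and 5.2.

For Problem I, the set (1.2) is $\mathcal K_n\cap\{q_n=1\}$. Thus both upper bounds in a) follow from Proposition 4.1 and Lemma 2.2, since $2s^2V\le(8n+10)^3$.

The upper bounds in b) follow from Proposition 4.2, Theorem 2.3, and Lemma 2.2.

In c), a linear objective is a sum of objectives on the two factors, each with optimal value $0$. To maximize a slack of one factor over a level set, we may place the other factor at its optimum. Hence each $\bar\ell_e$ is the same function as for its own factor. By Proposition 4.1 (with $n+1$ for $n$) and Theorem 2.3, Lemma 2.2 applies with $s=8n+10$, $C\le s^2$, and $L=O(n^3\log n)$. □

## 6. The rate of convergence

In this section, we consider only the direct formulation. Let $\mathcal Q(\lambda)$ be the image of $\mathcal S(\lambda)$ in the $(x_1,x_2)$-plane. The sets $\mathcal C_k$ in [10, Theorem 4.3] contain $\mathcal Q(\lambda_k)$. A lower bound on the area of $\mathcal Q(\lambda_k)$ thus applies to them, and to any other enclosing sets.

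### 6.1. A lower bound on the area

**Theorem 6.1.** *For Problem I, let $x^{(k)}\in\mathcal S(\lambda_k)$ be iterates such that $x^{(0)}$ is $\theta$-central for $\mathcal S(1)$ and all segments $[x^{(k)},x^{(k+1)}]$ lie in $\mathcal W_\theta$. Then:*

$$\operatorname{area}\mathcal Q(\lambda_k)\ \ge\ \tfrac1{10}\,T^{-3(k+1)}\operatorname{area}\mathcal Q(1)\quad\text{for all}\quad k\le N-3.$$

**Proof.** Set $j:=N-1-k\ge2$. We apply Lemma 2.4 as in the proof of Proposition 5.1, but with $j_0=j$. It shows that $q_n>T^{2j}$ at $x^{(k)}$. Since $Y(t)/t$ is nonincreasing, $\mathcal S(\lambda_k)$ contains the folded points at $1$, $T^{2j-2}$, and $T^{2j}$.

Ratios of areas may be computed in the coordinates $(q_n,y)$. By (3.4), the height of the middle point above the chord through the other two is at least

$$T^{j-1}-1-3T^{j-2}\ge T^{j-1}/2.$$

The three points thus span a triangle of area at least $T^{3j-1}/5$. By (3.3), the set $\mathcal Q(1)$ lies in a rectangle of area $2T^{3N-1}$. Dividing the two bounds gives the claim. □

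The logarithmic barrier function of Problem I has $m=4n+1$. For $\theta=(8n+10)^{-3}$, the number $T$ is polynomial in $m$. Hence, during exponentially many iterations, the area shrinks on average by at most a fixed power of $m$ per step.

### 6.2. A matching upper bound

For a general problem (1.1), set

$$h(\lambda):=\max_{x\in\mathcal S}(\lambda x_1-x_2),\qquad\beta(\lambda):=\max_{x\in\mathcal S(\lambda)}x_1.$$

The set $\mathcal Q(\lambda)$ lies in the parallelogram $\{0\le x_1\le\beta(\lambda),\ 0\le\lambda x_1-x_2\le h(\lambda)\}$, whose area is $h(\lambda)\beta(\lambda)$. The following argument adapts the area estimate of [10]. Radzik [13] uses a similar product to analyze Dinkelbach's method.

**Theorem 6.2.** *Let $\mathcal S$ have a strongly $m$-self-concordant barrier function, and let $0<r\le x_1\le R$ on $\mathcal S$. Let $K>1$ and $\lambda_0>\lambda_{\rm opt}$. Then there are levels $\lambda_0>\lambda_1>\cdots$ with the following properties:*

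a) *The polygon through the analytic centers of the sets $\mathcal S(\lambda_k)$, as defined in [10], lies in $\mathcal N_{1/(16m(K+1))}$.*

b) *$h(\lambda_{k+1})\beta(\lambda_{k+1})\le h(\lambda_k)\beta(\lambda_k)/K$ for all $k$.*

c) *$\lambda_k-\lambda_{\rm opt}\le K^{-k}(R/r)^2(\lambda_0-\lambda_{\rm opt})$ for all $k$.*

**Proof.** The function $h$ is continuous and increasing, and $h(\lambda_{\rm opt})=0$. We can thus define $\lambda_{k+1}\in(\lambda_{\rm opt},\lambda_k)$ by

$$(\lambda_k-\lambda_{k+1})\,\beta(\lambda_k)=K\,h(\lambda_{k+1}). \tag{6.1}$$

Let $d\in\mathcal S$ attain $h(\lambda_{k+1})$. By (6.1), each $x\in\mathcal S(\lambda_k)$ satisfies $\lambda_{k+1}x_1-x_2\ge-Kh(\lambda_{k+1})$. Hence $(x+Kd)/(K+1)\in\mathcal S(\lambda_{k+1})$, and so

$$\bar\ell(\lambda_{k+1})\ge\bar\ell(\lambda_k)/(K+1)\quad\text{for all}\quad\ell\in\mathcal L.$$

By Lemma 2.1, both centers are then $1/(16m(K+1))$-central for $\mathcal S(\lambda_k)$. So is the segment between them, which proves a).

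Evaluating $\lambda_kx_1-x_2$ at a point that attains $\beta(\lambda_{k+1})$ gives $h(\lambda_k)\ge(\lambda_k-\lambda_{k+1})\beta(\lambda_{k+1})$. With (6.1), this yields b). Part c) follows from b) and

$$r^2(\lambda-\lambda_{\rm opt})\le h(\lambda)\beta(\lambda)\le R^2(\lambda-\lambda_{\rm opt}).\qquad\square$$

If $\theta^{-1/3}\ge\max\{2m,16\}$, then the choice $K=\theta^{-1/3}$ keeps the polygon in $\mathcal N_\theta$. The enclosing area can thus be multiplied by $\theta^{1/3}$ or less at every step. Theorem 6.1 shows that only the constant in this exponent can be improved in general.

For Problem I, we have $R/r=T^{2N}$. By Proposition 5.1 and Theorem 6.2, the least number of segments in $\mathcal N_\theta$, or in $\mathcal W_\theta$, that lead from the center of $\mathcal S(1)$ to $f\le1/2$ is

$$\Theta(2^n)=\Theta\!\left(\frac{\log(R/r)}{\log(1/\theta)}\right).$$

Note that Theorem 6.2 counts segments. It does not assert that one Newton step suffices to compute each of them.

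### 6.3. Large updates

One might instead compute each center exactly, by any means, and then move the cut through it. The next result covers such methods without any assumption on a trajectory.

**Proposition 6.3.** *For Problem I, let $\lambda_0=1$. Assume that for each $k$ there is an $x\in\mathcal S$ with*

$$\lambda_kx_1-x_2\ge\theta\,h(\lambda_k)\quad\text{and}\quad2f(x)-\lambda_k\le\lambda_{k+1}\le\lambda_k. \tag{6.2}$$

*Then $\lambda_k>1/2$ for all $k\le N-2$.*

**Proof.** Set $\rho_k:=\mu(1-\lambda_k)\ge0$, so that $\mu(\lambda_kx_1-x_2)=y-\rho_kq_n$. We show by induction that $\rho_k<T^{-j}/2$, where $j:=N-1-k\ge1$. Since $\mu\ge1/T$, this implies the claim. For $k=0$, we have $\rho_0=0$.

Suppose that the bound holds with $j\ge2$. The folded point at $T^{2j}$ shows that $\mu h(\lambda_k)\ge T^j/2$. Hence the point in (6.2) satisfies $y\ge\theta T^j/2>3T^{j-1}$. By (3.5) and (3.4), with $j-1$ for $j$, it follows that $y\le3T^{-j}q_n$. Therefore,

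$$\rho_{k+1}\le2y/q_n-\rho_k\le6T^{-j}<T^{1-j}/2.\qquad\square$$

By [10, Lemma 4.2], the center with weight $\kappa\ge1$ on the cut satisfies $\lambda x_1-x_2\ge\frac{\kappa}{\kappa+m}h(\lambda)$. Thus (6.2) covers the exact method of centers with any such weights. It also covers Dinkelbach's method [9] and its look-ahead version [8].

## 7. Concluding remarks

We showed that a single denominator can make the path of centers exponentially hard to follow on a polytope where all linear objectives have short paths. The Charnes–Cooper transformation removes this difficulty in one example and creates it in another. Although the two approaches have comparable general guarantees, neither path can always be followed with polynomially many times the segments of the other. These results concern methods that stay near one of the two paths or obey (6.2). The examples themselves are easy to solve.

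Two questions remain. First, our hard example for the direct formulation has two variables per inequality, while the one for the Charnes–Cooper formulation is a generalized flow problem. We do not know whether exponential examples exist with the two classes interchanged. Second, any affine function that is positive on $\mathcal S$ can be used as the divisor in a transformation like (1.2). It would be interesting to know whether a method that adapts this divisor can always come within a polynomial factor of the worst linear objective on $\mathcal S$.
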